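\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newcommand{\vecb}{\boldsymbol{b}}
\newcommand{\vecB}{\boldsymbol{B}}
\newcommand{\seta}{\mathcal{A}}
\newcommand{\setc}{\mathcal{C}}
\newcommand{\sets}{\mathcal{S}}
\newcommand{\snr}{\mathsf{SNR}}
\newcommand{\rbmd}{\mathsf{R}_\mathrm{BMD}}
\DeclareMathOperator{\expop}{\mathbb{E}}
\DeclareMathOperator{\entop}{\mathbb{H}}
\DeclareMathOperator{\miop}{\mathbb{I}}

\title{A Short Achievability Proof\\for Shaped Bit-Metric Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of B\"ocherer's theorem on probabilistic shaping: on a memoryless channel with $m$ input bits $\vecB=(B_1,\dotsc,B_m)^T$ and output $Y$, bit-metric decoding achieves every rate below $\entop(\vecB)-\sum_i\entop(B_i|Y)$, whatever the joint distribution of the bits. All input words are selected with the same small probability, the unreliable ones are deleted, and the rest are counted. The analysis consists of two estimates. It uses the union bound, Markov's inequality and the weak law of large numbers, and it needs no types, typicality lemmas or shaping encoder. The proof bounds the maximal error probability and covers continuous outputs. The versions for amplitude shift keying on the power-constrained Gaussian channel and for cosets of binary linear codes follow in a few lines.
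\end{abstract}

\section{Introduction}

In \emph{bit-interleaved coded modulation} (BICM) \cite{zehavi}, each signal point carries a label $\vecB=(B_1,\dotsc,B_m)^T$ of $m$ bits. The receiver uses \emph{bit-metric decoding} (BMD): it scores each bit separately against the channel output $Y$ and multiplies the scores. For independent bit levels, such a receiver achieves $\sum_i\miop(B_i;Y)$, where $\miop$ is mutual information. This was shown for uniform bits in \cite{caire,martinez} and for non-uniform bits in \cite{fabregas}.

In \cite[Theo.~1]{bocherer14}, B\"ocherer allowed the bit levels to be \emph{dependent}, a scheme he named \emph{signal shaping with bit-metric decoding} (SS-BMD). For a \emph{discrete memoryless channel} (DMC) with finite alphabets and any distribution $P_{\vecB}$, his theorem gives the rate
\begin{align}
\rbmd&=\sum_{i=1}^m\miop(B_i;Y)-\Bigl[\sum_{i=1}^m\entop(B_i)-\entop(\vecB)\Bigr]\nonumber\\
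&=\entop(\vecB)-\sum_{i=1}^m\entop(B_i|Y)\label{eq:rate}
\end{align}
where $\entop$ is entropy.

Several proofs are known. The one in \cite{bocherer14} rests on letter typicality. In \cite{bocherer14b}, a second typicality proof was given, and \eqref{eq:rate} was also deduced from the LM rate of mismatched decoding. The LM rate is in turn proved with constant-composition or cost-constrained ensembles \cite{ganti,scarlett}. In \cite{bocherer17}, a shaping encoder searches a uniformly drawn code for a typical word, and the decoder is analyzed by Markov's inequality. The authors of \cite{gultekin} use weak typicality for inputs with a uniform sign bit. The work closest to ours is \cite{merhav}, where the code is the intersection of a type class with a coset of a random linear code. These proofs first arrange for the transmitted words to resemble $P_{\vecB}$, and then bound the error probability of such words.

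We proceed in the opposite order. We take a random set of words, all equally likely to be included, and \emph{define} the codebook to consist of those members that are decoded reliably. Only the size of the codebook then needs a proof. We bound it by feeding the channel with an \emph{independent and identically distributed} (iid) test word, which need not be a codeword.

In Sec.~\ref{sec:rate}, we state the theorem for memoryless channels with input alphabet $\{0,1\}^m$ and discrete or continuous output. The appendix contains the complete proof. In Sec.~\ref{sec:ask}, we deduce \cite[Theo.~2]{bocherer14} on \emph{amplitude shift keying} (ASK) for the \emph{additive white Gaussian noise} (AWGN) channel, and in Sec.~\ref{sec:linear}, we treat linear codes. The rate and the individual tools are known; our contribution is the shorter argument. Sec.~\ref{sec:discussion} says which steps it saves and where its tools come from.

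\section{Achievable Rate for SS-BMD}
\label{sec:rate}

Consider a memoryless channel $P_{Y|\vecB}$ with input alphabet $\{0,1\}^m$, and an input distribution $P_{\vecB}$. For a continuous output, probabilities of $y$ are to be read as densities. A \emph{word} is a sequence $u=(\vecb_1,\dotsc,\vecb_n)$ of $n$ labels, and $b_{i,t}$ is bit $i$ of $\vecb_t$. We give $u$ the \emph{score}
\begin{align}
q(u,y^n)=\prod_{t=1}^n\prod_{i=1}^m P_{B_i|Y}(b_{i,t}|y_t)\label{eq:metric}
\end{align}
where we set $P_{B_i|Y}(\cdot|y)=1/2$ if $P_Y(y)=0$. The factor for level $i$ is determined by $P_{B_iY}$, so \eqref{eq:metric} is a bit-metric in the sense of \cite[Sec.~II]{bocherer14}. It corresponds to the soft information used in the implementation in \cite[Sec.~V-E]{bocherer14}. Each factor is a distribution on one bit, and therefore
\begin{align}
\sum_u q(u,y^n)=1\quad\text{for every }y^n.\label{eq:sum}
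\end{align}
The decoder returns the codeword of highest score. We count ties as errors.

\begin{theorem}\label{theo:main}
For any such channel and any $P_{\vecB}$, let $R<\rbmd$ and $0<\epsilon<1$. For all sufficiently large $n$, there is a codebook of at least $2^{nR}$ words, each of which has error probability at most $\epsilon$ under the bit-metric \eqref{eq:metric}. The codebook can be taken inside any prescribed set of words $\sets_n$, provided that $\liminf_{n\to\infty}P_{\vecB}^n(\sets_n)>0$.
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

For a DMC, with $\sets_n$ the set of all words, we obtain \cite[Theo.~1]{bocherer14}. Other choices of $\sets_n$ impose input constraints. For instance, we may require the empirical distribution of every codeword to lie within a fixed positive distance of $P_{\vecB}$.

\section{$2^m$-ASK on the AWGN Channel}
\label{sec:ask}

Let $x_{\vecb}$ be the point of $\{\pm1,\pm3,\dotsc,\pm(2^m-1)\}$ with label $\vecb$, and let $d\geq0$. The channel is $Y=d\,x_{\vecB}+Z$, with $Z$ standard Gaussian and independent of $\vecB$.

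\begin{theorem}\label{theo:ask}
For any labeling and any $P_{\vecB}$ and $d$ with $d^2\expop[x_{\vecB}^2]\leq\snr$, the bit-metric \eqref{eq:metric} achieves every rate below $\rbmd$ with codewords that all satisfy
\begin{align}
\frac{1}{n}\sum_{t=1}^n d^2x_{\vecb_t}^2\leq\snr.\label{eq:power}
\end{align}
\end{theorem}
\begin{IEEEproof}
Let $\sets_n$ be the set of words satisfying \eqref{eq:power}. Under $P_{\vecB}^n$, the summands are iid and bounded, with mean at most $\snr$. If their variance is zero, then $P_{\vecB}^n(\sets_n)=1$. Otherwise, the central limit theorem gives $\liminf_n P_{\vecB}^n(\sets_n)\geq1/2$. In both cases, Theo.~\ref{theo:main} applies.
\end{IEEEproof}

Optimizing over $P_{\vecB}$ and $d$ yields \cite[Theo.~2]{bocherer14}.

\section{Binary Linear Codes}
\label{sec:linear}

In \cite{bocherer17,merhav}, the decoder searches a larger code and ignores which of its words are actually sent. Our argument covers this setting as well.

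\begin{theorem}\label{theo:linear}
Under the assumptions of Theo.~\ref{theo:main}, let $\delta=(\rbmd-R)/3$ and $r=\lceil n(\sum_i\entop(B_i|Y)+\delta)\rceil$. The codebook can be chosen inside a coset of a binary linear code with length $mn$ and $r$ parity checks, such that the error bound also holds when the decoder searches the entire coset.
\end{theorem}
\begin{IEEEproof}
Draw a binary $r\times mn$ matrix $F$ and a vector $s\in\{0,1\}^r$ independently and uniformly. In the appendix, take $\seta=\{v\colon Fv=s\}$ and $p=2^{-r}$, and let the competitors of $u$ be the words $v\neq u$ with $Fv=Fu$. For $u\in\seta$, these are the other members of $\seta$. Each $v\neq u$ is a competitor with probability $p$, so \eqref{eq:error} holds. Moreover, $e(u)$ depends only on $F$, and $\Pr[u\in\seta|F]=p$. Hence \eqref{eq:count} holds too, except that rounding $r$ costs a factor of at most $2$ in its last line. The margin $2^{n\delta}$ absorbs this factor.
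\end{IEEEproof}

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with Earlier Proofs}

For codewords drawn from $P_{\vecB}^n$, the usual random coding argument gives \eqref{eq:rate} with the score $q(u,y^n)/P_{\vecB}^n(u)$. When the levels are dependent, the denominator couples them, and this score is not a bit-metric. The earlier proofs dispose of the denominator by sending only words of nearly equal probability.

The shortest proof that we can assemble from \cite{scarlett,bocherer17,merhav} runs as follows.
\begin{enumerate}
\item Approximate $P_{\vecB}$ by a type, and control the effect of this rounding on the rate.
\item Estimate the size of the type class, from which the codewords are drawn.
\item Bound the error probability for a given input and output by the union bound.
\item Show that the score concentrates for an input of the chosen type, where the factors are not identically distributed.
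\item Expurgate, if a maximal error probability is wanted.
\end{enumerate}
We keep step 3, as \eqref{eq:error}. Step 1 disappears. Step 4 becomes the ordinary law of large numbers, because the test word is exactly iid. The single count \eqref{eq:count} replaces steps 2 and 5, and it also enforces the input constraint. No ensemble is conditioned on a shaping set, and there is no encoding error to analyze.

\subsection{Origin of the Tools}

Selecting at random and deleting the bad elements is the alteration method of combinatorics \cite[Chap.~3]{alon}, known in coding as expurgation. The truncated union bound in \eqref{eq:error} appears in \cite[Eq.~(26)]{merhav}. Bounding the number of competitors through \eqref{eq:sum} is the Markov step of \cite{lomnitz} and \cite[Sec.~7.2]{bocherer17}. Step (b) of \eqref{eq:count} is the standard converse argument of lossless source coding. Placing a code inside an arbitrary set of non-vanishing probability is familiar from the maximal code lemma \cite[Chap.~6]{csiszar}.

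Our random set can also be viewed as one bin of a Slepian--Wolf code, and \eqref{eq:error} as a random binning bound \cite{cover}. The link between such codes and channel codes is well known, also for mismatched metrics \cite{chen}. To carry uniform messages with a non-uniform input, \cite{renes} adds an inverted randomness extractor and \cite{yassaee} adds a second binning. Counting the reliable words makes both devices unnecessary here.

\section{Conclusions}

We proved the SS-BMD rate for memoryless channels by counting the reliable words in a random set. The two terms of \eqref{eq:rate} have separate roles in the count. To first order in the exponent, at least $2^{n\entop(\vecB)}$ words withstand random competitors of density $2^{-n\sum_i\entop(B_i|Y)}$, and the codebook retains this same fraction of them.

\appendix[Proof of Theorem \ref{theo:main}]

Write $H=\entop(\vecB)$, $K=\sum_i\entop(B_i|Y)$ and $P=P_{\vecB}^n$. Define $\delta>0$ by $R=H-K-3\delta$, and set
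\begin{align*}
p=2^{-n(K+\delta)},\qquad\gamma=2^{-n(H-\delta)}.
\end{align*}

\emph{Codebook Construction:} Put each of the $2^{mn}$ words into a set $\seta$, independently and with probability $p$. The \emph{competitors} of a word $u$, whether or not $u\in\seta$, are the words in $\seta\setminus\{u\}$. Given $\seta$, let $e(u)$ be the probability that some competitor scores at least as high as $u$ when $u$ is sent. The codebook is
\begin{align*}
\setc=\{u\in\seta\cap\sets_n\colon e(u)\leq\epsilon\}.
\end{align*}

\emph{Decoding:} Since $\setc\subseteq\seta$, every codeword $u$ has error probability at most $e(u)\leq\epsilon$. It remains to show that $\setc$ can be large.

\emph{Analysis:} Independently of $\seta$, draw a test word $U\sim P$ and its channel output $Y^n$. By the weak law of large numbers,
\begin{align}
-\tfrac1n\log_2P(U)\to H,\quad-\tfrac1n\log_2q(U,Y^n)\to K\label{eq:lln}
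\end{align}
in probability.

\emph{First estimate:} By \eqref{eq:sum}, at most $1/q(U,Y^n)$ words score at least as high as $U$. Each lies in $\seta$ with probability $p$, so the union bound, applied given $(U,Y^n)$, yields
\begin{align}
\expop[e(U)]\leq\expop\Bigl[\min\Bigl\{1,\frac{p}{q(U,Y^n)}\Bigr\}\Bigr]\to0.\label{eq:error}
\end{align}
The limit holds because $p/q(U,Y^n)\to0$ in probability by \eqref{eq:lln}.

\emph{Second estimate:} The expected number of codewords is
\begin{align}
\expop|\setc|&\overset{\text{(a)}}{=}p\sum_{u\in\sets_n}\Pr[e(u)\leq\epsilon]\nonumber\\
&\overset{\text{(b)}}{\geq}p\sum_{u\in\sets_n\colon P(u)\leq\gamma}\frac{P(u)}{\gamma}\Pr[e(u)\leq\epsilon]\nonumber\\
&=2^{n(R+\delta)}\Pr[U\in\sets_n,\,P(U)\leq\gamma,\,e(U)\leq\epsilon].\label{eq:count}
\end{align}
Here, (a) holds because $e(u)$ is independent of the event $u\in\seta$. In (b), we dropped terms and inserted weights of at most $1$.

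We have $\Pr[P(U)\leq\gamma]\to1$ by \eqref{eq:lln}, and $\Pr[e(U)\leq\epsilon]\to1$ by \eqref{eq:error} and Markov's inequality. The probability in \eqref{eq:count} is thus $P(\sets_n)-o(1)$, which is bounded away from zero for large $n$. Hence $\expop|\setc|\geq2^{nR}$ for all sufficiently large $n$, and some realization of $\seta$ gives $|\setc|\geq2^{nR}$.\hfill$\blacksquare$

\end{document}
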